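# A Short Proof of a Corrected Template Discovery Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ikeda, Yamada and Hirokawa stated that their substring amplification algorithm recovers the constant strings of a regular pattern from random examples, with an explicit error bound. We show that the statement is false and that no algorithm attains the bound, so the theorem cannot be proved at full strength. We give a short proof of a corrected theorem for a simpler algorithm, which also takes linear time and needs no parameter. Assume that no constant string is a substring of another, that substituted strings are nonempty, and that their letters are drawn independently from a distribution supported on at least three letters. Then, on $N\ge(2/\beta)^4$ examples of length at most $L$, the error probability is at most $2L^2e^{-\delta\sqrt N/6}$. Here $\delta$ is the probability mass outside the two likeliest letters, and $\beta>0$ is the least probability that a constant string occurs exactly once in an example. We bound $\beta$ from below explicitly.

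## 1 Introduction

Web pages produced by one program consist of fixed markup with varying contents in between. To extract the contents, one first has to recognize the markup. For arbitrary strings, finding a common part is hard: the longest common subsequence problem is NP-complete [12]. The task becomes easier when the contents are random.

Ikeda, Yamada and Hirokawa [10] formalized this idea as the *template discovery problem*, using the patterns of Angluin [1]. Their algorithm `Template` looks for a peak in the distribution of substring frequencies and returns strings having the peak frequency. Their Theorem 1 assumes that substituted letters are independent and that no constant string contains another. It asserts that `Template` finds the constant strings with high probability, the error being at most

$$1/c^{rk}+1/c^{l_0}+3/c^{N}. \tag{1}$$

Here $N$ is the number of examples, $1/c$ is the largest letter probability, $l_0$ is the least length of a constant string, and $r,k$ are positive integers subject to a side condition. A later journal paper [11] also announces a linear-time solution with high probability. We have seen only its abstract, and our remarks concern [10].

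That theorem is false. On one fixed pattern, the error probability of `Template` tends to 1 as $N$ grows. Moreover, no other algorithm satisfies (1). Both facts are proved in Section 5, and they force a change of both the algorithm and the bound.

We prove that the qualitative claim survives when substituted strings are nonempty and at least three letters have positive probability. A linear-time algorithm without parameters then succeeds with high probability on large enough samples. It returns the maximal strings that occur in every example and occur exactly once in many examples. The proof rests on one observation: if a string is not part of a constant string and has a fair chance of occurring exactly once, then it has a fair chance of not occurring at all. No power law and no analysis of peaks is needed. The resulting bound is weaker than (1), and the number of examples it requires depends on the template.

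Several ingredients have earlier sources. Unique common substrings serve as anchors in file comparison [8] and genome alignment [4], and Arasu and Garcia-Molina [2] detect templates from occurrence counts per page. Our counting procedure adapts that of Hui [9]. Lemma 2 is related in spirit to Poisson-type anti-concentration [6], but uses no result of that kind. The closest rigorous learning result we know is that of Case et al. [3]. Under assumptions on the distribution, they learn regular patterns whose constant strings have one known length, from a number of examples exponential in that length.

## 2 Preliminaries

### 2.1 Pattern Language

Let $\Sigma$ be a finite alphabet, and write $v[i]$ for the $i$th letter of a string $v$. Occurrences of a string may overlap. As in [10], we consider *regular patterns*

$$p=w_0x_1w_1\cdots x_mw_m\qquad(m\ge1),$$

where the $x_i$ are distinct variables and the $w_i\in\Sigma^+$ are the *constant strings*. The *template* of $p$ is $t_0=\{w_0,\dots,w_m\}$, and $l_0=\min_i|w_i|$. The template is *inclusion-free* if $w_i$ is not a substring of $w_j$ whenever $i\ne j$.

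An *example* is obtained by substituting a string for each variable. We call the substituted strings *gaps* and their positions *free*. A *sample* is a list $S=(s_1,\dots,s_N)$ of $N\ge2$ examples. Its total length is $n$, and $L=\max_j|s_j|$.

### 2.2 Suffix Tree

The suffix tree of $S$ is the compact trie of the suffixes of $s_1\#_1\cdots s_N\#_N$, where the $\#_j$ are distinct new letters. The *label* of a node is the string spelled from the root to that node. The leaves below the node correspond to the occurrences of its label. The *suffix link* of an internal node with label $av$, where $a$ is a letter, leads to the node with label $v$.

For letters coded by integers of size $O(n)$, the tree and its suffix links can be built in $O(n)$ time [5]. After $O(n)$ further preprocessing, lowest common ancestors can be found in constant time [7]. These facts are used only for the running time.

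## 3 Template Discovery Problem

The proof in [10] takes substituted letters to be independent and leaves the lengths of the gaps unspecified. We allow arbitrary positive lengths. Some such restriction is needed, since a variable that is always erased leaves no trace.

**Definition 1 (Template discovery problem).** *An instance consists of a regular pattern, a distribution on $\Sigma$, and a positive length for each gap of each of $N$ examples. The letters at all free positions are drawn independently from the distribution. The problem is to find $t_0$ given only the resulting sample.*

Random lengths that are independent of the letters are handled by conditioning on them.

Let $1/c$ be the largest letter probability, and let $\delta$ be 1 minus the sum of the two largest. Thus $\delta\ge1-2/c$, and $\delta>0$ exactly when at least three letters have positive probability. Finally, put

$$\beta=\min_{i,j}\ \Pr[\,w_i\text{ occurs exactly once in }s_j\,].$$

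## 4 Template Discovery with Unique Occurrences

We prove two lemmas, describe the algorithm, and then establish its correctness and running time. The first lemma is elementary and may be folklore.

**Lemma 1.** *Fix a string $v$ and all letters of a string $s$ except the one at position $q$. At most two choices of $s[q]$ produce an occurrence of $v$ covering $q$.*

*Proof.* Otherwise three such occurrences align $q$ with indices $i<j<k$ of $v$, where $v[i],v[j],v[k]$ are distinct. Put $g=i+k-j$, so that $i<g<k$. The fixed letter at $q-(j-i)$ is $v[i]$ in the second occurrence and $v[g]$ in the third. The fixed letter at $q+(k-j)$ is $v[k]$ in the second occurrence and $v[g]$ in the first. Hence $v[i]=v[g]=v[k]$, a contradiction. ∎

**Lemma 2.** *Suppose that $v$ is not a substring of any constant string. Let $\pi_0$ and $\pi_1$ be the probabilities that $v$ occurs zero times and exactly once in a given example. Then $\pi_0\ge\delta\pi_1^2/4$.*

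*Proof.* Let $q_1<\dots<q_R$ be the free positions. Since gaps are nonempty, every occurrence of $v$ covers one of them. Let $y_k$ be the probability that no occurrence lies wholly to the left of $q_k$, and let $z_k$ be the same probability for the right. Then $y_1=z_R=1$.

These two events are independent and do not involve the letter at $q_k$. Given all other letters, Lemma 1 shows that no occurrence covers $q_k$ with probability at least $\delta$. Therefore

$$\pi_0\ge\delta\,y_kz_k\qquad(1\le k\le R).$$

Take the largest $k$ with $y_k\ge\pi_1/2$. It suffices to show that $z_k\ge\pi_1/2$, which is clear if $k=R$. If $k<R$, a sole occurrence cannot lie both to the right of $q_k$ and to the left of $q_{k+1}$. Hence $\pi_1\le z_k+y_{k+1}<z_k+\pi_1/2$. ∎

Lemma 2 suggests the following test.

**Definition 2.** *Let $C(v)$ be the number of examples containing $v$, and let $U(v)$ be the number containing it exactly once. A nonempty string $v$ is* accepted *at threshold $\theta$ if $C(v)=N$ and $U(v)\ge\theta N$.*

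The algorithm is shown in Fig. 1. Its default threshold depends only on the number of examples.

```
function Unique (S: sample; θ := N^(-1/4)): set of strings
  begin
    A := the nonempty strings v with C(v) = N and U(v) ≥ θN;
    return the members of A that are not substrings of other members;
  end;
```

**Fig. 1.** Template discovery by unique occurrences

**Theorem 1.** *Consider an instance of Definition 1 with an inclusion-free template and $\delta>0$. If $0<\theta\le\beta/2$, then* `Unique` *outputs $t_0$ with error probability at most*

$$2L^2e^{-\delta\theta^2N/6}.$$

*In particular, if $N\ge(2/\beta)^4$, the default threshold gives error probability at most $2L^2e^{-\delta\sqrt N/6}$.*

*Proof.* Since $t_0$ is inclusion-free, the output is $t_0$ whenever (a) every accepted string is a substring of a constant string, and (b) every constant string is accepted. Put $\varepsilon=e^{-\delta\theta^2N/6}$. We show that each condition fails with probability at most $L^2\varepsilon$.

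(a) Fix $v$ as in Lemma 2 and put $\mu=\delta\theta/3$. Let $Z_j$ be $0$, $1+\mu$ or $1$ according as $v$ occurs in $s_j$ zero times, once or more than once. The $Z_j$ are independent, and Lemma 2 applied to $s_j$ gives

$$\mathbb E Z_j=1-\pi_0+\mu\pi_1\le1-\delta\pi_1^2/4+\mu\pi_1\le1+\mu^2/\delta.$$

For $j=1$ we use instead $\mathbb EZ_1\le\frac43\Pr[v\text{ occurs in }s_1]$. If $v$ is accepted, then $\prod_jZ_j\ge(1+\mu)^{\theta N}\ge e^{\theta N(\mu-\mu^2/2)}$. Moreover,

$$\mu^2/\delta-\theta(\mu-\mu^2/2)\le\delta\theta^2\left(\tfrac19-\tfrac13+\tfrac1{18}\right)=-\delta\theta^2/6.$$

By Markov's inequality, $v$ is therefore accepted with probability at most $\frac43\varepsilon\Pr[v\text{ occurs in }s_1]$. Now sum over $v$. Since $s_1$ has at most $L(L+1)/2\le\frac34L^2$ nonempty substrings, the sum is at most $L^2\varepsilon$.

(b) We always have $C(w_i)=N$. The count $U(w_i)$ is a sum of independent indicators, and its mean $M$ is at least $\beta N\ge2\theta N$. For such a sum, the Chernoff bound [13, Theorem 4.5] gives $\Pr[U(w_i)\le M/2]\le e^{-M/8}$. So $w_i$ is rejected with probability at most $e^{-\theta N/4}\le\varepsilon$. There are $m+1\le L^2$ constant strings. ∎

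Next we check that $\beta$ is positive, and bound it in terms of the template. Let $h$ be the greatest length of a string that is both a proper suffix of some constant string and a proper prefix of some constant string, possibly the same one.

**Lemma 3.** *For an inclusion-free template,*

$$\beta\ \ge\ \max\left\{\delta^{L},\ \ \delta^{2m}\left(1-L/c^{l_0}\right),\ \ 1-L/c^{\,l_0-2h}\right\}.$$

*Proof.* Fix an example. Call an occurrence of $w_i$ *stray* if it is not the one supplied by the pattern. By inclusion-freeness, a stray occurrence neither contains nor lies within any of the $m+1$ constant blocks. In particular, it covers a free position.

Let $B$ be a set of free positions. Condition on the letters outside $B$, and reveal those in $B$ from left to right. When $q\in B$ is revealed, Lemma 1 shows that, with probability at least $\delta$, no occurrence of $w_i$ has $q$ as its last position in $B$. So with conditional probability at least $\delta^{|B|}$, no occurrence meets $B$.

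Taking $B$ to be all free positions gives the first bound. For the second, let $B$ consist of the first and last positions of the gaps. A stray occurrence that misses $B$ lies inside a gap. The existence of one depends only on the letters outside $B$, and has probability at most $L/c^{l_0}$.

Finally, a stray occurrence meets at most two constant blocks, in at most $h$ positions each. So it covers at least $l_0-2h$ free positions. A union bound over its starting position gives the third bound. ∎

Thus, under the hypotheses of Theorem 1 on the instance, the error with the default threshold tends to 0 as $N\to\infty$ for any fixed pattern, letter distribution and bound on $L$. If $l_0\ge\log_c(2L)$, the condition on $N$ holds once $N\ge256\,\delta^{-8m}$. If $l_0\ge2h+\log_c(2L)$, it holds once $N\ge256$. In this last case one may also take $\theta=1/4$, which gives error at most $2L^2e^{-\delta N/96}$.

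The assumption $\delta>0$ cannot be dropped for this algorithm. Over $\{a,b\}$, take $p=bbba\,x_1\,baaa$ with gaps of length 1. Every example contains $ab$ exactly once, although neither constant string contains it.

It remains to implement the algorithm.

**Theorem 2.** `Unique` *can be implemented in $O(n)$ worst-case time, with letters coded as in Section 2.2 and each output string given by a position and a length.*

*Proof.* An accepted string occurs at least twice, so it is a prefix of the label of an internal node with the same occurrences. That label contains no separator and is also accepted. It therefore suffices to examine internal nodes other than the root.

For each $j$, list from left to right the leaves whose suffixes start in $s_j$. For a node, let $f_1,f_2,f_3$ count the leaves, consecutive pairs and consecutive triples from these lists that lie wholly below it. A list with $k$ leaves below the node contributes $k$, $\max(k-1,0)$ and $\max(k-2,0)$ respectively. Hence

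$$C=f_1-f_2,\qquad U=f_1-2f_2+f_3.$$

Record each pair and triple at its lowest common ancestor, and take subtree sums. This identifies all accepted nodes in $O(n)$ time.

The label of an internal node $u$ is a proper substring of that of an internal node $v$ exactly when a nonempty path of suffix links and parent edges leads from $v$ to $u$. One graph search from all accepted nodes therefore discards the nonmaximal ones in $O(n)$ time. ∎

## 5 Counterexamples

This section shows why the statement in [10] had to be changed. Fix any letter distribution with $\delta>0$, for instance a power law. Let $a$ be a letter of probability $1/c$, and let $b,d$ be two other letters. All templates below are inclusion-free. For large $l$, repeated examples are improbable, so it is immaterial that [10] treats a sample as a set.

### 5.1 Overlapping Occurrences

The argument in [10] assigns probability $1/c^{l_0}$ to an accidental occurrence of a constant string. In fact, a single random letter can create one.

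**Proposition 1.** *Let $p=a^l\,x_1\,b^{l-1}a$ with $l\ge2$, and let all gaps have length $l-1$. An algorithm whose output strings all have the same total number of occurrences in the sample errs with probability at least $1-(1-1/c)^N$.*

*Proof.* In each example, only the final $a$ is immediately preceded by $l-1$ copies of $b$. So $b^{l-1}a$ occurs exactly $N$ times in the sample. If some gap begins with $a$, then $a^l$ occurs more than $N$ times, and the output cannot contain both strings. ∎

This applies to `Template` however its peak is chosen, even if nonmaximal strings are removed from its output.

### 5.2 Many Gaps and Long Gaps

For all positive integers $r,k$, the bound (1) is at most $3/16$ when $c\ge8$ and $l_0,N\ge2$. The condition $c\ge8$ holds for Zipf's law on a large enough alphabet. The next proposition therefore rules out (1) for every algorithm. Its proof uses the standard method of testing against a mixture; see [14].

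**Proposition 2.** *For every algorithm and every $N\ge2$, each of the following families contains an instance with error probability at least $1/4$.*

*(i) $m=\lceil c^N\rceil$, gaps have length at most 2, and $l_0=l$, for any given $l$ with $2^l>m$.*

*(ii) $m\le2$, gaps have length at most $l\lceil N^2c^l\rceil+2$, and $l_0=l$, for any given $l\ge1$.*

*Proof.* It suffices to find an instance whose sample distribution is within total variation distance $1/2$ of a mixture of instances with other templates. An algorithm that is right with probability above $3/4$ on the first instance gives the same answer with probability above $1/4$ on the mixture. It then errs that often on some component.

Let $E_1,\dots,E_M$ be independent events of probability $\pi$ under a distribution $P$, and let $Y$ count those that occur. The mixture $Q=\frac1M\sum_iP(\,\cdot\mid E_i)$ has density $Y/(M\pi)$ with respect to $P$. Since $\operatorname{Var}Y\le M\pi$,

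$$d_{\rm TV}(P,Q)=\frac12\,\mathbb E\left|\frac{Y}{M\pi}-1\right|\le\frac1{2\sqrt{M\pi}}. \tag{2}$$

(i) Take distinct $w_0,\dots,w_m\in\{b,d\}^l$ and gaps of length 2. Let $E_i$ be the event that the $i$th gap begins with $a$ in all $N$ examples. Conditioning on $E_i$ gives the instance in which $w_{i-1}$ is replaced by $w_{i-1}a$ and the $i$th gap has length 1. Apply (2) with $M=m$ and $\pi=c^{-N}$.

(ii) Put $M=\lceil N^2c^l\rceil$, and take one example of $b^lx_1d^l$ with a gap of length $Ml+2$. Divide the gap, apart from its end letters, into $M$ blocks of length $l$. Let $E_i$ be the event that the $i$th block is $a^l$. By (2), $d_{\rm TV}(P,Q)\le1/(2N)$, so the $N$-fold products are within distance $1/2$. The $N$-fold product of $Q$ is a mixture of instances of $b^lx_1a^lx_2d^l$. ∎

A valid error bound must therefore depend on the size of the instance, as that of Theorem 1 does through $L$ and $\beta$.

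## 6 Conclusion

The correctness theorem for substring amplification fails as stated, and its error bound is unattainable. For inclusion-free templates, nonempty gaps and independent letters taking at least three values, a test on unique occurrences finds the template in linear time, with high probability on large enough samples. The proof needs one inequality between the probabilities of no occurrence and of exactly one occurrence, followed by standard tail bounds.

We have not shown that the sample size is optimal. When constant strings overlap heavily, our estimate of it is exponential in the number of variables, even for long constant strings. Removing this dependence while keeping linear time, and treating binary alphabets, are left open.

## References

1. D. Angluin. Finding Patterns Common to a Set of Strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.
2. A. Arasu and H. Garcia-Molina. Extracting Structured Data from Web Pages. In *Proceedings of ACM SIGMOD*, pages 337–348, 2003.
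3. J. Case, S. Jain, R. Reischuk, F. Stephan, and T. Zeugmann. Learning a Subclass of Regular Patterns in Polynomial Time. *Theoretical Computer Science*, 364(1):115–131, 2006.
4. A. L. Delcher, S. Kasif, R. D. Fleischmann, J. Peterson, O. White, and S. L. Salzberg. Alignment of Whole Genomes. *Nucleic Acids Research*, 27(11):2369–2376, 1999.
5. M. Farach. Optimal Suffix Tree Construction with Large Alphabets. In *Proceedings of the 38th IEEE Symposium on Foundations of Computer Science*, pages 137–143, 1997.
6. J. Fox, M. Kwan, and L. Sauermann. Combinatorial Anti-concentration Inequalities, with Applications. arXiv:1905.12142, 2019.
7. D. Harel and R. E. Tarjan. Fast Algorithms for Finding Nearest Common Ancestors. *SIAM Journal on Computing*, 13(2):338–355, 1984.
8. P. Heckel. A Technique for Isolating Differences Between Files. *Communications of the ACM*, 21(4):264–268, 1978.
9. L. C. K. Hui. Color Set Size Problem with Applications to String Matching. In *Combinatorial Pattern Matching*, Lecture Notes in Computer Science 644, pages 230–243, 1992.
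10. D. Ikeda, Y. Yamada, and S. Hirokawa. A Template Discovery Algorithm by Substring Amplification. DOI Technical Report 220, Department of Informatics, Kyushu University, December 2003.
11. D. Ikeda, Y. Yamada, and S. Hirokawa. A Pattern Discovery Algorithm by Substring Amplification. *IPSJ Transactions on Mathematical Modeling and Its Applications*, SIG2(TOM11), January 2005. (in Japanese).
12. D. Maier. The Complexity of Some Problems on Subsequences and Supersequences. *J. ACM*, 25:322–336, 1978.
13. M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.
14. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
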